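# On the Efficient Universality of Volume-Preserving and Temperature-Steerable Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The best that a volume-preserving normalizing flow can do is to sort space by density. Draxler et al. (2024) showed that this leaves a bias, and proposed to remove it by learning the radial profile of the latent distribution. Their sorting map rearranges exponentially many cells, so it was unclear whether a network of reasonable size can follow it. We prove that it can. Suppose that at each temperature in a range, some flow is a usable importance sampling proposal for a Boltzmann distribution. Then a single four-layer additive coupling flow with a radial latent distribution reaches KL divergence $\varepsilon$ at all of these temperatures simultaneously. Its size and its global bi-Lipschitz constant are polynomial, including in the dimension. With a Gaussian latent distribution, the construction attains the lower bound of Draxler et al. up to $\varepsilon$. It also matches the likelihood of any regular flow on arbitrary bounded data with polynomial overhead. The polynomial dependence on $1/\varepsilon$ cannot be made polylogarithmic unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

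## 1 Introduction

Normalizing flows provide samples together with exact densities, which makes them a natural tool for thermodynamic systems (Noé et al., 2019). The target there is usually a whole family $p_\beta\propto e^{-\beta U}$, indexed by the inverse temperature $\beta$.

Volume-preserving flows are well suited to such families. Because their Jacobian determinant is constant, raising the latent density to a power raises the model density to the same power. One network then serves every temperature, and the flow is called *temperature-steerable* (Dibak et al., 2022).

Draxler et al. (2024) found the price of this property. At best, a volume-preserving flow maps the target to its symmetric decreasing rearrangement, which in general is not Gaussian. They suggest learning the distribution of the latent radius to close the gap. Their argument allows arbitrary, discontinuous bijections, and it sorts all cells of a grid in $\mathbb R^D$. It therefore leaves open whether the repaired model needs exponentially larger networks than an ordinary flow such as RealNVP (Dinh et al., 2017).

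We show that polynomially larger networks suffice. An ordinary flow, even an inaccurate one, gives an efficiently computable address system for the relevant cells. The addresses can be split into small random groups, and sorting each group separately sorts the whole space approximately.

Our contributions are the following:

- Flows that work at individual temperatures can be replaced by one accurate temperature-steerable flow of polynomial size and polynomial condition number (Theorem 4.4).
- The optimum of Draxler et al. is attained up to $\varepsilon$ at polynomial size (Corollary 4.5). For convex energies, no reference flow is needed (Corollary 4.6).
- On arbitrary bounded data, additive couplings with a radial latent distribution match the likelihood of any regular flow with polynomial overhead (Theorem 4.7).
- At exponentially small error this equivalence fails under standard complexity assumptions, for every efficiently invertible volume-preserving architecture (Theorem 5.1).

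## 2 Related Work

**Table 1.** Constructions in which all non-constant volume change is confined to at most one scalar map. The earlier results address general targets. Ours bounds the size in terms of the cost of approximating the target with any regular flow.

| | Draxler et al., Sec. 4 | Koehler et al. | Geshkovski & Ruiz-Balet, Thm. 1.1 | Thm. 4.4 |
|---|:-:|:-:|:-:|:-:|
| Realized by a network | ✗ | ✓ | ✓ | ✓ |
| Error in KL divergence | ✓ | ✗ | ✗ | ✓ |
| Size polynomial in $D$ | ✗ | ✗ | ✗ | ✓ |

Teshima et al. (2020) and Koehler et al. (2021) prove universality of coupling flows in weak metrics, and Lee et al. (2021) construct well-conditioned flows for Gaussian-padded log-concave targets. Brenier & Gangbo (2003) approximate measure-preserving maps through permutations of cubes. Geshkovski & Ruiz-Balet (2026) use such permutations to approximate a diffeomorphism by two measure-preserving factors and a map of one coordinate. This is the closest structural result to ours, and it needs at least order $\varepsilon^{-D}$ switches. We know of no earlier construction that reaches the rearrangement optimum at polynomial size.

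Recent methods for temperature transfer give up volume preservation. They condition on the temperature or retrain along an annealing schedule (Wahl et al., 2025; Schopmans & Friederich, 2025). Our result shows that expressivity alone does not force this choice.

Several of our tools come from data compression. Goldberg & Sipser (1991) compress by hashing and show that exact ranking is hard. Trevisan et al. (2005) develop this further and obtain codes from approximate counting. The codes below have the slot structure of Duda (2009). Deriving a code from the local linearization of a flow is the idea of Ho et al. (2019), and Zhang et al. (2021) use volume-preserving flows as compressors. To realize a bijection of cells by coupling layers, we combine the digit encoding of Koehler et al. (2021) with the uncomputation method of Bennett (1973).

## 3 Background

Throughout, $D\ge2$ is even, $\Omega=[0,1)^D$, and $[n]=\{0,\dots,n-1\}$. The letter $C$ denotes absolute constants, and $\mathrm{TV}(p,q)=\int(p-q)_+$. A larger box can be rescaled to $\Omega$.

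**Additive Coupling Flows** (NICE; Dinh et al., 2015) split $x=(a,b)$ into halves and alternate the updates $a\mapsto a+t(b)$ and $b\mapsto b+t(a)$. Each layer has its own conditioner $t$, which for us is a ReLU network. These flows are volume-preserving homeomorphisms. Their *size* is the bit length of their description.

**Radial Latent Distributions** are conveniently written in the coordinate $s(z)=\omega_D|z|^D$, where $\omega_D\le 2^D$ is the volume of the unit ball. A volume-preserving $f$ and an increasing *latent energy* $E:[0,\infty)\to\mathbb R$ define

$$p_{\theta,\beta}(x)=\frac{e^{-\beta E(s(f(x)))}}{Z_{\theta,\beta}},\qquad Z_{\theta,\beta}=\int_0^\infty e^{-\beta E(s)}\,ds. \tag{1}$$

To sample, draw $s$ from a one-dimensional density, choose a uniform direction, and apply $f^{-1}$. Neither $f$ nor $E$ depends on $\beta$. Our $E$ will be continuous, strictly increasing, and piecewise linear with a logarithmic tail. Its knots count towards the size.

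**The Rearrangement Bound.** Let $p^*$ be the radial non-increasing density whose superlevel sets have the same volumes as those of $p$. Write $m(p)=\int|x|^2p$, and let $\mathrm{Ent}(p)$ be the differential entropy. With a standard normal latent distribution and the best global scaling, a volume-preserving $f$ has KL loss

$$\tfrac D2\log\big(2\pi e\,m(f_\sharp p)/D\big)-\mathrm{Ent}(p). \tag{2}$$

Since $m(f_\sharp p)\ge m(p^*)$, substituting $m(p^*)$ gives a lower bound $\mathcal L^*(p)$ for all such flows. This is the bound in Theorem 4.1 of Draxler et al. (2024).

Rearrangement does not increase $L^1$ distances (Lieb & Loss, 2001, Theorem 3.5). For every radial non-increasing density $g$, the triangle inequality therefore gives

$$\|f_\sharp p-p^*\|_1\le 2\,\|p-g\circ f\|_1. \tag{3}$$

**Reference Flows.** A function on a bounded set has *complexity* $S$ if, for every $t$, a Boolean circuit of size $St^c$ evaluates it within $2^{-t}$ at the points whose coordinates are multiples of $2^{-t}$. Here $c$ is a sufficiently large fixed constant.

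**Definition 3.1.** Let $K\ge2$, and let $F$ be a $C^1$ diffeomorphism of $\mathbb R^D$ with model density $q=\mathcal N(F;0,I)\,|\det F'|$. The flow is *$(K,S)$-regular* if:

1. On $\bar\Omega$, we have $|F|\le K$ and $\|F'\|\le K$, the Jacobian $F'$ is $K$-Lipschitz, and $F,F'$ have complexity $S$.
2. On the $1/K$-neighborhood of $F(\bar\Omega)$, the inverse is $K$-Lipschitz and has complexity $S$.

No architecture is prescribed. For example, affine coupling flows with standard smooth activations and clamped scales are regular, with $S$ and $\log K$ polynomial in their description length.

**Boltzmann Distributions.** An *admissible energy* is a measurable $U:\mathbb R^D\to[0,\infty]$ that on $\bar\Omega$ is $K$-Lipschitz, is bounded by $\Gamma\ge1$, and has complexity $S$. We require that $p_\beta=e^{-\beta U}/Z_\beta$ exists and satisfies $\mathbb E_{p_\beta}|x|\le K$ for $\beta\in[1,B]$. The energy is *confined* if $U=\infty$ outside $\bar\Omega$.

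**Definition 3.2.** A density $q$ is an *$(A,\delta)$-proposal* for $p$, where $A\geq 1$, if $\int(p-Aq\mathbf 1_\Omega)_+\le\delta$.

This is a weak requirement. Let $p$ be supported on $\bar\Omega$. If $\mathrm{TV}(p,q)\le\delta$, then $q$ is a $(1,\delta)$-proposal. If importance sampling with $q$ has relative effective sample size at least $1/A$, meaning $\int p^2/q\le A$, then $q$ is an $(A/\delta,\delta)$-proposal for every $\delta\in(0,1)$. This follows from $(p-tq)_+\le p^2/(4tq)$.

## 4 Efficient Universality of Volume-Preserving Flows

### 4.1 Problems with Exact Sorting

The optimal map sends a cell of energy $v$ to the radius that encloses volume $\mathrm{Vol}\{U\le v\}$. If energies are grouped into polynomially many levels, these radii can be stored in a table.

The difficulty is to place the cells within their shell. A level may contain exponentially many cells and still occupy an exponentially small, irregular part of $\Omega$. Each cell must receive its own position, with almost no space wasted, by a rule that is cheap to evaluate in both directions.

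### 4.2 Approximate Sorting

Divide $\Omega$ into cubical *cells* of side $h$, a power of two.

**Definition 4.1.** A *code* with $T=2^t$ slots consists of integers $n_c\ge0$, one for each cell $c$, and an injection

$$\mathrm{Enc}:\{(c,i):i\in[n_c]\}\to\{0,1\}^t.$$

It has size $S$ if circuits of size $S$ compute $n_c$, compute $\mathrm{Enc}$, and either decode a given slot or report that it is unused. Its *density* is $u(x)=n_c/(Th^D)$ for $x\in c$.

Codes can be merged. Given $n$ codes with the same $h$ and $T$, prefix each slot with the number of its code. The result has at most $2nT$ slots and density $u\ge\max_i u_i/(2n)$.

**Lemma 4.2.** *Let $q$ be a $(K,S)$-regular flow, and let $h\le(DK)^{-C}$. There is a code of size $\mathrm{poly}(D,S,\log(K/h))$ with $u\ge q/32$ on $\Omega$. Its number of slots depends only on $D,K,h$ and satisfies $T^{1/D}\le\mathrm{poly}(DK/h)$.*

The proof in Appendix A.1 assigns to each cell the lattice points of a parallelepiped inside its latent image.

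We subdivide the cells further into *fine cells* of side $\ell$. The *core* of a fine cell consists of its points at distance at least $\sigma\ell$ from its boundary.

**Proposition 4.3.** *Consider a code of size $S$, and a coloring of the cells by $[J]$ that is computed by a circuit of size $S$. Let the integer $M_j\ge1$ be at least the number of cells of color $j$, with $h^D\sum_jM_j\le3$. Fix an integer $H\ge1$ and powers of two $\eta,\zeta,\sigma\le1/4$. Put*

$$s_j=(1+\eta)h^D\sum_{i<j}M_i,$$

*and call a cell of color $j$ covered if $n_c\ge T/(HM_j)$. There are a side length $\ell$ and a random four-layer additive flow $f$ with the following properties.*

1. *For each fine cell in a covered cell of color $j$, with probability at least $1-\zeta$, we have $s(f(x))\le s_{j+1}$ on its core.*
2. *Every core is mapped into the ball of radius $2\sqrt D$, and $|f(x)-x|\le\Lambda_0$ on $\mathbb R^D$.*
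3. *Both $1/\ell$ and $\Lambda_0\ge1$ are at most $\mathrm{poly}(D,T^{1/D},1/h,1/\eta)$. They do not depend on $H,\zeta,\sigma$.*
4. *The flow is $\mathrm{poly}(D/(\ell\sigma))$-bi-Lipschitz and has size $\mathrm{poly}(D,S,J,H,1/\eta,1/\zeta,\log(T/(h\sigma)))$.*

The proof is in Appendix A.4. Each covered cell marks a number of its slots that is inversely proportional to $M_j$. A color can then fill about a $1/H$ fraction of all slots, however small its volume is. Consequently, a random group of polynomially many slots rarely holds much more than its share of any color. A slot is identified by its group and by its rank among the slots of its color in that group. Both are cheap to compute, and they can be packed almost without gaps.

### 4.3 Temperature-Steerable Flow Universality

Coloring the cells by energy gives our main result.

**Theorem 4.4.** *Let $U$ be admissible. Suppose that each $p_\beta$, $\beta\in[1,B]$, has an $(A,\delta)$-proposal that is a $(K,S)$-regular flow. For every $\varepsilon\in(0,1)$ there are a four-layer additive flow $f$ and a latent energy $E$, of size*

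$$\mathrm{poly}(D,S,\Gamma,B,A,\log K,1/\varepsilon),$$

*such that simultaneously for all $\beta\in[1,B]$,*

$$\mathrm{TV}(p_\beta,p_{\theta,\beta})\le\varepsilon+4\delta,$$

$$\mathcal D_{\rm KL}(p_\beta\|p_{\theta,\beta})\le\varepsilon+C\delta B\Big(\Gamma+D\log\frac{DK\Gamma B}{\varepsilon}\Big).$$

*The flow is $\Lambda$-bi-Lipschitz on all of $\mathbb R^D$, with $\Lambda=\mathrm{poly}(D,K,\Gamma,B,1/\varepsilon)$.*

The proof is in Appendix B.1. The proposals at different temperatures may be unrelated to one another. Some hypothesis of this kind is needed, because a steerable flow is itself a flow at each temperature.

The theorem makes no assumption on the number of modes. Our model has a single mode, in agreement with Proposition 4.3 of Draxler et al. (2024), while the target may have exponentially many. A multimodal latent distribution is therefore unnecessary for approximation in KL divergence, even at polynomial condition number.

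The individual blocks can also be made well-conditioned. To implement $a\mapsto a+t(b)$, halve $a$ a total of $r$ times, add $2^{-r}t(b)$, and double $r$ times. This writes $f$ as $O(\log\Lambda)$ blocks, each $2$-bi-Lipschitz with constant Jacobian determinant.

**Corollary 4.5.** *Let $U$ be admissible and confined. Suppose that for each $\beta\in[1,B]$, some $(K,S)$-regular flow $q$ has $\int p_\beta^2/q\le A$.*

1. *With the size and Lipschitz bounds of Theorem 4.4, one can achieve $\sup_\beta\mathcal D_{\rm KL}(p_\beta\|p_{\theta,\beta})\le\varepsilon$.*
2. *If the size is also allowed to be polynomial in $K$, then $f$ can be chosen so that, in addition, its Gaussian-latent loss (2) is at most $\mathcal L^*(p_\beta)+\varepsilon$ for every $\beta$.*

Thus a polynomial-size NICE flow is as good, up to $\varepsilon$, as every volume-preserving bijection. For one broad class of targets, the reference flows can be dispensed with.

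**Corollary 4.6.** *If $U$ is admissible, confined and convex, both error bounds of Corollary 4.5 hold with size and bi-Lipschitz constant $\mathrm{poly}(D,S,\Gamma,B,K,1/\varepsilon)$, without further assumptions.*

The corollaries are proved in Appendices B.2 and B.3.

### 4.4 Simulation of Arbitrary Flows

In density estimation the energy is unknown, and the best available flow may be far from the data distribution. The comparison between architectures still holds.

**Theorem 4.7.** *Let $q$ be a $(K,S)$-regular flow, and let $p$ be any probability distribution on $[0,\frac12]^D$. For every $\varepsilon\in(0,1)$ there is a model (1) with four additive layers and size $\mathrm{poly}(D,S,\log K,1/\varepsilon)$ such that*

$$\mathbb E_p[-\log p_{\theta,1}]\le\mathbb E_p[-\log q]+\varepsilon.$$

*Its flow is $\mathrm{poly}(D,K,1/\varepsilon)$-bi-Lipschitz.*

Here $p$ may be an empirical distribution, and $\varepsilon$ is the total error over all dimensions. Up to polynomial overhead, all the likelihood that a flow gains from input-dependent volume change can be supplied by one scalar function. The proof is in Appendix B.4.

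**Limitations:** These results concern representation. We do not show that gradient descent finds the networks, which simulate Boolean circuits. We have not optimized the degrees of the polynomials, and the end-to-end condition number grows with the accuracy.

## 5 Inefficiency at Exponential Accuracy

The group size in our construction is polynomial in $1/\varepsilon$. The next theorem explains why: an exponentially accurate flow provides a sorted table, and a sorted table can be searched.

**Theorem 5.1.** *There is a constant $c_0$ with the following property. Let $\varphi:\{0,1\}^n\to\{0,1\}^n$ have a circuit of size $S\ge n$, with $n$ odd, and put $D=n+1$. There are a density $p$ on $\Omega$ and a $(2^{O(n)},\mathrm{poly}(S))$-regular flow $q$ such that:*

1. *$\mathcal D_{\rm KL}(p\|q)\le2^{-c_0n}$.*
2. *Let $f$ be a bijection preserving Lebesgue measure, and let $g$ be a radial non-increasing density with $\mathcal D_{\rm KL}(p\|g\circ f)\le2\cdot2^{-c_0n}$. If $f^{-1}$ has complexity $S'$ and is $2^{S'}$-Lipschitz on $\{s\le1\}$, then a circuit of size $\mathrm{poly}(S,S')$ finds a preimage of every value of $\varphi$.*

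The flow $q$, constructed in Appendix C, is one coupling layer followed by an elementwise map. It remains regular when the example is rescaled to $[0,\frac12]^D$.

Suppose that the size in Theorem 4.7 were polynomial in $\log(1/\varepsilon)$. Then every circuit would have an inverter of polynomial size. Applying this to the map $(\text{formula},\text{assignment})\mapsto(\text{formula},\text{truth value})$ would give $\mathsf{NP}\subseteq\mathsf{P/poly}$. Moreover, if some polynomial-size function needs circuits of size $2^{\Omega(n)}$ to invert, then an overhead of $\varepsilon^{-\Omega(1)}$ is necessary.

## 6 Conclusion

The cost of volume preservation depends on the latent distribution and on the required accuracy:

1. With a *Gaussian latent distribution*, polynomial-size networks attain the rearrangement bound whenever the energy is efficiently computable and has an efficient proposal.
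2. With a *learned radial latent distribution*, additive couplings match general flows at inverse-polynomial accuracy, and one network serves a whole range of temperatures.
3. At *exponential accuracy*, variable volume change is strictly more efficient, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Whether approximate sorting can be found by practical training remains open.

## A Proofs on Approximate Sorting

### A.1 Proof of Lemma 4.2

**A uniform latent space.** Let $\Psi$ be the distribution function of the mixture of a standard normal, with weight $1-1/D$, and a standard Cauchy distribution, with weight $1/D$. Apply it coordinatewise to obtain $G=\Psi\circ F:\mathbb R^D\to(0,1)^D$. Then

$$|\det G'|\ge(1-1/D)^Dq\ge q/4.$$

On $[-K-1,K+1]$ we have $\Psi'\ge1/\mathrm{poly}(D,K)$. Hence there is $\kappa=\mathrm{poly}(D,K)$ that bounds $\|(G')^{-1}\|$ and the Lipschitz constant of $G'$ on $\bar\Omega$, and such that $G^{-1}$ is defined and $\kappa$-Lipschitz on the $1/\kappa$-neighborhood of $G(\bar\Omega)$. Circuits of size $\mathrm{poly}(D,S,\log K,t)$ evaluate $G,G',G^{-1}$ there to $t$ bits, using bisection for $\Psi^{-1}$.

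**The slots.** Assume $h\le1/(16\kappa^2D^2)$. Let $N$ be the least power of two above $32\kappa D^3/h$, and put $\lambda=1-1/(2D)$. The slots are the points of $[N]^D$, so $T=N^D$.

For a cell $c$ with center $x_c$, compute an integer vector $z_c$ and an integer matrix $\mathsf A_c$ whose entries are within $1$ of those of $NG(x_c)$ and $\lambda hNG'(x_c)$, respectively. For $x\in c$,

$$\mathsf A_c=\lambda hN\,G'(x)(I+R_1)(I+R_2),\qquad \|R_1\|\le\kappa^2h\sqrt D,\quad\|R_2\|\le\frac{\kappa D}{\lambda hN}.$$

Both norms are at most $1/(2D)$. Since $\lambda^D\ge1/2$,

$$|\det\mathsf A_c|\ge(hN)^D|\det G'(x)|/8\ge Th^Dq(x)/32. \tag{4}$$

Assign to $c$ the set $P_c=\mathbb Z^D\cap\big(z_c+\mathsf A_c[-\frac12,\frac12)^D\big)$. It is a system of representatives of $\mathbb Z^D/\mathsf A_c\mathbb Z^D$, so it has $n_c=|\det\mathsf A_c|$ elements.

The Hermite normal form of $\mathsf A_c$ is a triangular basis of the same lattice, and it is computable in polynomial time (Kannan & Bachem, 1979). If $d_1,\dots,d_D$ is its diagonal, then $\prod_i[d_i]$ is a second system of representatives. Reduction modulo the two bases converts between the systems. This numbers $P_c$ by $[n_c]$, efficiently in both directions.

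**Decoding.** Let $z=z_c+\mathsf A_cw\in P_c$. The point $x=x_c+\lambda hw$ lies in $c$ at distance at least $h/(4D)$ from its boundary. By Taylor's formula,

$$|z/N-G(x)|\le\frac{2D^2}N+\kappa Dh^2\le\frac h{8D\kappa}.$$

So $z/N\in(0,1)^D$, and $G^{-1}(z/N)$ lies in $c$ at distance at least $h/(8D)$ from its boundary. The sets $P_c$ are therefore disjoint, and an approximate evaluation of $G^{-1}$ recovers $c$. On an arbitrary slot $z$, the decoder runs the same circuit, tests $z\in P_c$ exactly for the candidate $c$, and reports an unused slot if the test fails. Equation (4) gives $u\ge q/32$. ∎

### A.2 Enumerating the Latent Space

**Lemma A.1.** *For $\eta\in(0,1]$ there are $\rho\le CD^2/\eta$ and an injection $\Sigma:\mathbb N\to\mathbb Z^D$ such that*

$$s(y)\le(1+\eta)\big(r+(2\rho)^D\big)\qquad\text{for } y\in\Sigma(r)+[0,1]^D.$$

*The restriction of $\Sigma$ to $[R]$ and its inverse have circuits of size $\mathrm{poly}(D,1/\eta,\log R)$.*

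*Proof.* Let $\rho$ be an integer and $\mathcal K=\{k\in\mathbb Z^D:\rho+D\le|k|\le2\rho-D\}$. For $i\ge0$ and $k\in\mathcal K$, the cube $Q_{i,k}=2^i(k+[0,1)^D)$ lies in the shell $\rho2^i<|y|<\rho2^{i+1}$. These cubes are disjoint. Order them by $i$, then by $|k|^2$, then lexicographically. Let $\Sigma$ list their unit subcubes in this order, lexicographically within each cube.

The numbers of integer vectors of each dimension up to $D$ and each squared norm up to $4\rho^2$ form a table of polynomial size. With it, $\mathcal K$ is ranked and unranked one coordinate at a time (Cover, 1973). Each $Q_{i,k}$ has $2^{iD}$ unit subcubes, so the circuit bound follows.

Suppose that the $r$-th unit cube lies in $Q_{i,k}$, and put $a=2^i|k|$ and $\vartheta=D/\rho$. Its points have norm at most $(1+\vartheta)a$. Every point with $\rho\le|y|\le(1-\vartheta)a$ belongs to a cube preceding $Q_{i,k}$, unless

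$$(1-2\vartheta)\rho2^{i'}\le|y|\le(1+2\vartheta)\rho2^{i'}\quad\text{for some } 0\le i'\le i.$$

When $D\vartheta$ is small, summing a geometric series bounds the volume of these exceptions by $CD\vartheta\,\omega_Da^D$. Thus

$$r\ge(1-CD\vartheta)\,\omega_Da^D-\omega_D\rho^D.$$

Taking $\rho$ to be a large constant times $D^2/\eta$ proves the claim. ∎

### A.3 Realizing a Bijection of Cells

**Lemma A.2.** *Let $N$ and $\sigma\le1/4$ be powers of two. Let $\pi$ map a subset of $[N]^D$ injectively into $[N]^D$, and suppose that $\pi$ and $\pi^{-1}$ have circuits of size $S$. There is a four-layer additive flow of size $\mathrm{poly}(D,S,\log(N/\sigma))$ with*

$$f(k+\xi)=\pi(k)+\xi\qquad\text{for all } k\in\operatorname{dom}\pi,\ \xi\in[\sigma,1-\sigma]^D.$$

*On $\mathbb R^D$, it is $(1+2\sqrt DN^2/\sigma)^4$-bi-Lipschitz and moves points by at most $4\sqrt DN^2$.*

*Proof.* Write $k=(k_a,k_b)$ and $\pi(k)=(l_a,l_b)$. Perform the updates

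$$(k_a,k_b)\to(k_a+Nk_b,\ k_b)\to(k_a+Nk_b,\ l_b+Nl_a)\to(l_a,\ l_b+Nl_a)\to(l_a,l_b).$$

Each step adds an integer vector to one half, so $\xi$ is preserved. A circuit computes that vector from the integer part of the other half, using $\pi$ in the second step and $\pi^{-1}$ in the third. Each entry of the vector is a difference of two numbers in $[N^2]$.

It remains to turn the circuits into ReLU networks. Let $y\in[0,N^2)$ have fractional part in $[\sigma,1-\sigma]$, and put

$$d_i(y)=\operatorname{dist}\big(y+3\cdot2^{i-1},\,2^{i+1}\mathbb Z\big).$$

Bit $i$ of $\lfloor y\rfloor$ equals $(d_i(y)-2^{i-1})/\sigma$, clipped to $[0,1]$. As in Telgarsky (2016), $d_i$ is computed by successive folds $v\mapsto\min(v,P-v)$ for $P=2N^2,N^2,\dots,2^{i+1}$. The resulting network for the bit is $1/\sigma$-Lipschitz on all of $\mathbb R$ and takes values in $[0,1]$.

Implement AND, OR and NOT as $\min$, $\max$ and $1-v$. These operations preserve the range $[0,1]$ and the Lipschitz bound $1/\sigma$, whatever the depth of the circuit. After summing the output bits with their binary weights, each coordinate of a conditioner is bounded by $N^2$ and is $2N^2/\sigma$-Lipschitz. A layer with conditioner $t$ is $(1+\operatorname{Lip}t)$-bi-Lipschitz, which gives the bounds. ∎

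Translations of the input and output can be absorbed into the conditioners. Conjugating by a dilation preserves both the architecture and the Lipschitz constants.

### A.4 Proof of Proposition 4.3

Put $\eta'=\eta/8$, and take $\rho$ from Lemma A.1 for $\eta'$. Divide every cell into $W=w^D$ fine cells, where $w$ is the least power of two with

$$\eta'W\ge\max\big(T,(2\rho)^D\big).$$

Then $\ell=h/w$ satisfies property 3.

**Coloring slots.** Let $\nu_j=\lceil T/(HM_j)\rceil\le T$ and $\alpha_j=M_j\nu_j/T\ge1/H$. A cell of color $j$ is covered exactly when $n_c\ge\nu_j$. For such a cell, give color $j$ to the slots $\mathrm{Enc}(c,i)$ with $i<\nu_j$. All other slots stay uncolored. At most $\alpha_jT$ slots have color $j$, and the color of a slot is found by decoding it.

**Random groups.** Let $\mu$ be the smaller of $T$ and the least power of two above $4H/(\eta'^2\zeta)$. Identify the slots with $\mathbb F_2^t$, and draw a uniformly random invertible matrix $Q$ over $\mathbb F_2$. Slots $y,y'$ belong to the same *group* if $Qy$ and $Qy'$ differ only in their last $\log_2\mu$ bits. Those bits order the group, and the remaining bits give its number. Any group can be listed using $Q^{-1}$.

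Fix a slot $y$ of color $j$, and let $1+Y$ count the slots of color $j$ in its group. We claim that

$$\Pr\big[1+Y>(1+\eta')\mu\alpha_j\big]\le\zeta. \tag{5}$$

If $\mu=T$, the event is impossible. Otherwise, the other members of the group are $y+Q^{-1}v$, where $v$ runs over the nonzero vectors of a fixed subspace. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Any two of these members are therefore a uniform pair of distinct slots different from $y$.

Their color indicators are non-positively correlated, so $\operatorname{Var}Y\le\mathbb EY\le\mu\alpha_j$. Since $\eta'\mu\alpha_j\ge2$, Chebyshev's inequality bounds the probability in (5) by $4/(\eta'^2\mu\alpha_j)\le\zeta$.

**Labels.** Consider fine cell number $i\in[W]$ of a covered cell $c$ of color $j$. Write $i=i'\nu_j+i''$ with $i''\in[\nu_j]$. Let $g$ be the group number of $\mathrm{Enc}(c,i'')$, and let $k$ count the earlier slots of color $j$ in that group.

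If $k<\lfloor(1+\eta')\mu\alpha_j\rfloor$, assign the label $(j;i',g,k)$. By (5), this happens with probability at least $1-\zeta$. All remaining fine cells, including those of uncovered cells, receive the label $(J;c,i)$.

For $j<J$, the number of possible labels with first entry $j$ is

$$\Big\lceil\frac W{\nu_j}\Big\rceil\cdot\frac T\mu\cdot\big\lfloor(1+\eta')\mu\alpha_j\big\rfloor\le(1+\eta')^2WM_j.$$

There are $Wh^{-D}$ possible labels with first entry $J$. Number all possible labels lexicographically, and call the number of a fine cell's label its *rank*.

The rank is injective. To invert it, scan group $g$ for the slot of color $j$ with $k$ predecessors of that color, decode $(c,i'')$, and recover $i$. Both directions use $O(\mu)$ calls to the given circuits, a table with $J$ entries, and integer arithmetic.

**Placement.** Send the fine cell of rank $r$ to $\ell(\Sigma(r)+[0,1)^D)$. We have $\ell^DW=h^D$ and $M_0\ge1$. By Lemma A.1, if the label begins with $j<J$, the image satisfies

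$$s\le(1+\eta')\Big((1+\eta')^2h^D\sum_{i\le j}M_i+\eta'h^D\Big)\le(1+\eta')^4h^D\sum_{i\le j}M_i\le s_{j+1}.$$

The same calculation gives $s\le8$ for all fine cells. A ball of radius $\sqrt D/2$ contains a unit cube, so $s(z)\le8$ implies $|z|\le2\sqrt D$.

Finally, apply Lemma A.2 in units of $\ell$, with $N$ of order $\sqrt D/\ell$ and the output shifted by $N/2$ in each coordinate. This realizes the placement on all cores and gives the remaining bounds. ∎

## B Proofs on Efficient Universality

### B.1 Proof of Theorem 4.4

Let $\eta$ be the largest power of two below $\varepsilon/(16B)$. Let $h$ be the largest power of two that is allowed by Lemma 4.2 and satisfies $Kh\sqrt D\le\eta/4$.

**One code for all temperatures.** Choose $n\le B\Gamma+1$ points $\beta_i\in[1,B]$ such that every $\beta$ has some $\beta_i\in[\beta,\beta+1/\Gamma]$. Since $U\ge0$, we have $Z_{\beta_i}\le Z_\beta$, and so $p_\beta\le e\,p_{\beta_i}$ on $\Omega$.

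Apply Lemma 4.2 to the proposals $q_i$ at these temperatures and merge the codes. Then $u\ge q_i/(64n)$ for every $i$. For all $\beta$ and all measurable $X\subseteq\Omega$,

$$p_\beta(X)\le e\delta+64enA\int_Xu,\qquad p_\beta(\mathbb R^D\setminus\Omega)\le\delta. \tag{6}$$

**Colors.** Evaluate $U$ at the center of each cell within $\eta/4$, and round to the nearest multiple of $\eta$. Let $E_0<\dots<E_{J-1}$ be the values that occur, and color each cell by the index of its value. Then $J\le\Gamma/\eta+3$, and

$$|U-E_j|\le\eta\quad\text{on the closure of each cell of color } j. \tag{7}$$

The values of adjacent cells differ by at most $2\eta$. Since the grid is connected, $E_{j+1}-E_j\le2\eta$.

Apply Proposition 4.3 with $M_j$ equal to the number of cells of color $j$. The parameters $H,\zeta,\sigma$ will be chosen at the end.

**The latent energy.** Let $E$ interpolate linearly between $E(0)=E_0-\eta$ and the values $E(s_{j+1})=E_j$. For $s\ge s_J$, put

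$$E(s)=E_{J-1}+2\log\big(1+(s-s_J)/\eta\big).$$

On $[s_j,s_{j+1}]$ we have $E\ge E_j-2\eta$. Using (7) and $1\le\beta\le B$,

$$Z_{\theta,\beta}\le(1+\eta)\sum_jM_jh^De^{-\beta(E_j-2\eta)}+\eta e^{-\beta E_{J-1}}\le e^{5B\eta}\int_\Omega e^{-\beta U}. \tag{8}$$

**The exceptional set.** Say that a fine cell of a covered cell *fails* if the event in property 1 does not occur. Let $\phi_j$ be the fraction of all fine cells of color $j$ that fail. Then $\mathbb E\sum_j\phi_j\le J\zeta$. Fix a realization of $f$ with $\sum_j\phi_j\le J\zeta$. This choice does not involve $\beta$.

Let $\mathcal G$ be the union of the cores of the fine cells that lie in covered cells and do not fail. The uncovered cells of any one color hold fewer than $T/H$ slots. Hence $u$ has integral at most $J/H$ over all uncovered cells. By (7), $p_\beta$ varies by a factor of at most $2$ on each color class. A core omits at most a fraction $2D\sigma$ of its fine cell. Together with (6), this gives

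$$p_\beta(\mathcal G^c)\le4\delta+\varepsilon',\qquad\varepsilon':=\frac{64enAJ}H+2J\zeta+4D\sigma. \tag{9}$$

**The loss.** By (1) and (8), wherever $p_\beta>0$,

$$\log\frac{p_\beta(x)}{p_{\theta,\beta}(x)}\le\beta\big(E(s(f(x)))-U(x)\big)+5B\eta. \tag{10}$$

At a point of $\mathcal G$ with color $j$, we have $E(s(f(x)))\le E_j\le U(x)+\eta$. So (10) is at most $6B\eta$ on $\mathcal G$, and

$$\mathrm{TV}(p_\beta,p_{\theta,\beta})\le6B\eta+4\delta+\varepsilon'.$$

For arbitrary $x$, use $s(f(x))\le\big(2(|x|+\Lambda_0)\big)^D$. With $R=DK/\eta$,

$$E(s(f(x)))\le\Gamma+1+2D\log\frac{3(|x|+\Lambda_0)}\eta\le L+\frac{2D|x|}R,$$

where $L=\Gamma+1+2D\log\big(3(R+\Lambda_0)/\eta\big)$. Since $U\ge0$ and $\mathbb E_{p_\beta}|x|\le K$, integrating (10) yields

$$\mathcal D_{\rm KL}(p_\beta\|p_{\theta,\beta})\le8B\eta+BL(4\delta+\varepsilon').$$

By property 3, $L\le C\big(\Gamma+D\log(DK\Gamma B/\varepsilon)\big)$, independently of $H,\zeta,\sigma$. Choose these three parameters so that each term of $\varepsilon'$ is at most $\varepsilon/(6BL)$. Both error bounds follow.

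The required values of $H,1/\zeta,1/\sigma$ are polynomial in $D,\Gamma,B,A,\log K,1/\varepsilon$, and $\sigma$ does not depend on $A$. Property 4 gives the size and Lipschitz bounds. ∎

### B.2 Proof of Corollary 4.5

The flows are $(A/\delta,\delta)$-proposals for every $\delta$. An inverse-polynomial choice of $\delta$ in Theorem 4.4 proves part 1.

For part 2, run the construction with total variation error at most $\varepsilon_1$ at every temperature. By (3), $\|f_\sharp p_\beta-p_\beta^*\|_1\le4\varepsilon_1$. All cores land in the ball of radius $2\sqrt D$. The remaining mass is at most $4D\sigma$, and it lands within radius $\Lambda_0+\sqrt D$. Therefore

$$m(f_\sharp p_\beta)\le m(p_\beta^*)+16D\varepsilon_1+4D\sigma(\Lambda_0+\sqrt D)^2. \tag{11}$$

Every $x\in\bar\Omega$ lies in a subcube of side $1/(BK\sqrt D)$, on which $p_\beta\ge p_\beta(x)/e$. Thus $\sup p_\beta\le e(BK\sqrt D)^D$. The ball of radius $1/(6BK\sqrt D)$ consequently has $p_\beta^*$-mass at most $e3^{-D}<1/2$, and

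$$m(p_\beta^*)\ge\frac1{72B^2K^2D}.$$

By (2), the loss exceeds $\mathcal L^*(p_\beta)$ by $\frac D2\log\big(m(f_\sharp p_\beta)/m(p_\beta^*)\big)$. First choose $\varepsilon_1=\varepsilon/\mathrm{poly}(D,B,K)$. Then decrease $\sigma$ to an inverse polynomial that controls the last term of (11). This leaves $\Lambda_0$ unchanged, and makes the excess at most $\varepsilon$. ∎

### B.3 Proof of Corollary 4.6

The preceding proofs use the reference flows only to obtain codes. We construct these directly, by the counting approach of Trevisan et al. (2005).

We use the following result of Applegate & Kannan (1991). If $V$ is convex and $L'$-Lipschitz on the unit cube, a randomized algorithm with access to values of $V$ estimates $\int e^{-V}$ within a factor $1+\gamma$. It succeeds with probability at least $3/4$, in time $\mathrm{poly}(D,L',1/\gamma)$.

Fix $\beta$, and choose $\eta$ and $h$ as in Appendix B.1. Index the cells by strings of $N=D\log_2(1/h)$ bits. Each prefix describes a box, and rescaling that box to the unit cube does not increase the Lipschitz constant of $\beta U$.

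Take medians of $O(N)$ runs and apply a union bound over the prefixes. As in Adleman (1978), one fixed choice of random bits then estimates the integral of $e^{-\beta U}$ over every such box within a factor $e^{1/N}$. This gives a circuit of polynomial size. After normalizing the estimates for the two children of a prefix, each estimated conditional probability is at least $e^{-2/N}$ times the true one.

Split the integer interval $[T]$ recursively in these proportions, rounding the lengths down. Encoding and decoding follow one path through this tree. The result is a code with $n_c\ge e^{-2}Tp_\beta(c)-N$. Let $T$ be the least power of two above $15N/(\delta h^D)$. Then, for $x\in c$,

$$p_\beta(x)\le2p_\beta(c)/h^D\le15u(x)+\delta.$$

After merging the codes for the temperatures $\beta_i$, equation (6) holds with $A=15$. Now $\Lambda_0$ depends polynomially on $1/\delta$, so $L$ depends on it only logarithmically. An inverse-polynomial $\delta$ therefore suffices in both Appendix B.1 and Appendix B.2. ∎

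### B.4 Proof of Theorem 4.7

Let $\eta$ be the largest power of two below $\varepsilon/18$, and put $U=-\log\max(q,\eta)$ on $\bar\Omega$. This function is $\mathrm{poly}(D,K)$-Lipschitz, has circuits of polynomial size, and takes values in $[-D\log K,\log(1/\eta)]$.

Choose $h$ and the colors as in Appendix B.1, using this Lipschitz constant. Then $J=\mathrm{poly}(D,\log K,1/\eta)$. Merge the code from Lemma 4.2 with the code that gives $Th^D$ slots to every cell. The merged density satisfies $u\ge e^{-U}/128$.

The data may lie in colors that are rare under $q$. We therefore enlarge the budgets to

$$M_j=\#\{\text{cells of color } j\}+\Big\lfloor\frac{\eta e^{E_j}}{Jh^D}\Big\rfloor.$$

Since $E_j\le\log(1/\eta)+\eta$, we have $h^D\sum_jM_j\le1+e^\eta\le3$. Every color occurs, so $M_j\ge\eta e^{E_j}/(Jh^D)$. A cell of color $j$ thus satisfies

$$\frac{n_cM_j}T=u\,h^DM_j\ge\frac{\eta e^{-\eta}}{128J}.$$

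With $H=256J/\eta$, every cell is covered.

Apply Proposition 4.3 and define $E$ as before. We have $\int_\Omega e^{-U}\le1+\eta$. The calculation in (8), with the additional budgets, gives

$$Z_{\theta,1}\le e^{5\eta}(1+\eta)+\eta e^{3\eta}\le e^{7\eta}.$$

Replace $f(x)$ by $f(x+\tau)$, where $\tau$ is independent and uniform on the grid $\sigma\ell\,[1/\sigma]^D$. Fix $x\in[0,\frac12]^D$. Then $x+\tau\in\Omega$ and $U(x+\tau)\le U(x)+\eta$. With probability at least $1-2D\sigma-\zeta$, the point $x+\tau$ lies in the core of a fine cell that does not fail. In that event,

$$-\log p_{\theta,1}(x)\le U(x)+9\eta\le-\log q(x)+9\eta.$$

In every event, the displacement bound and $q\le K^D$ give

$$\log q(x)-\log p_{\theta,1}(x)\le L:=CD\log(DK/\varepsilon).$$

Choose $\sigma$ and $\zeta$ with $2D\sigma+\zeta\le\varepsilon/(2L)$. The expected excess loss is then at most $\varepsilon$ at every $x$. Integrate over $p$, and fix a realization that is no worse than the average. The size and Lipschitz bounds follow from Proposition 4.3. ∎

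## C Proof of Theorem 5.1

**The target.** Write $x=(y,a)\in[0,1)^n\times[0,1)$, and read the values of $\varphi$ as integers in $[2^n]$. Define

$$\lambda(y)=\frac{\varphi(\lfloor2y\rfloor)+1}{2^{n+2}}\le\frac14,\qquad r(y,a)=\begin{cases}1+\lambda(y),&a<\frac12,\\1-\lambda(y),&a\ge\frac12,\end{cases}$$

with $r=0$ outside $\Omega$. This is a probability density, constant on each of the $2^D$ subcubes of side $1/2$.

Let $b:\mathbb R\to[0,1]$ be a $C^1$, piecewise quadratic cutoff that is symmetric about $1/2$. It vanishes outside $[0,1]$ and near $\{0,\frac12,1\}$, and it equals $1$ at the points of $[0,1]$ whose distance from these three values is at least $\sigma$. Its first two derivatives can be bounded by $C/\sigma^2$. Put

$$\Theta(a)=\int_0^ab(v)\operatorname{sign}(\tfrac12-v)\,dv,\qquad G(y,a)=\Big(y,\ a+\Theta(a)\lambda(y)\prod_ib(y_i)\Big).$$

The coupling layer $G$ is the identity outside $\Omega$ and satisfies $\det G'\ge3/4$. Let $F$ be $G$ followed coordinatewise by the standard normal quantile function on $[\sigma/2,1-\sigma/2]$, extended affinely to a $C^1$ function. This flow is $\big(\mathrm{poly}(D/\sigma),\mathrm{poly}(S,\log(1/\sigma))\big)$-regular.

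Its density $q$ equals $r$ on the set $X\subset\Omega$ where all coordinates have distance at least $\sigma$ from $\{0,\frac12,1\}$. Moreover, $r(X)\ge1-5D\sigma$. Let $p=r\mathbf 1_X/r(X)$. Then both $\mathcal D_{\rm KL}(p\|q)=-\log r(X)$ and $\|p-r\|_1$ are $O(D\sigma)$. Choose $\sigma=2^{-O(n)}$ so that both are at most $2^{-c_0n}$. This proves part 1.

**A sorted table.** Let $f$ and $g$ be as in part 2. For large enough $c_0$, Pinsker's inequality gives $\|r-g\circ f\|_1\le2^{-2n-6}$. By (3),

$$\|r\circ f^{-1}-r^*\|_1\le2^{-2n-5}.$$

Both functions take values in $2^{-n-2}\mathbb Z$, so they differ on a set of volume at most $2^{-D-2}$.

Add to this set the image under $f$ of the points of $\Omega$ that lie within $\gamma=2^{-D-4}/D$ of a face of a subcube. That image has volume at most $4D\gamma=2^{-D-2}$. The union $Y$ therefore has volume at most $2^{-D-1}$.

Choose a uniform direction and a uniform $\vartheta\in(0,1)$. For $i\in[2^D]$, let $z_i$ be the point in that direction with $s(z_i)=(i+\vartheta)2^{-D}$. Each $z_i$ is uniform in its own shell of volume $2^{-D}$. The expected number of $z_i$ in $Y$ is thus at most $1/2$, and we can fix a choice for which there are none.

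The points $x_i=f^{-1}(z_i)$ then satisfy $r(x_i)=r^*(z_i)>0$. They lie in $\Omega$, at distance at least $\gamma$ from the faces of the subcubes. The sequence $r(x_i)$ is the list of the values of $r$ on the $2^D$ subcubes, in non-increasing order.

**Inversion.** Store the direction and $\vartheta$ to $\mathrm{poly}(n,S')$ bits. Since $f^{-1}$ is $2^{S'}$-Lipschitz, a circuit of size $\mathrm{poly}(S,S')$ computes $x_i$ within $\gamma/2$ from $i$. This determines the subcube of $x_i$, and hence $r(x_i)$, exactly.

Given a value $v$ of $\varphi$, binary search with $O(D)$ such evaluations finds an index with $r(x_i)=1+(v+1)2^{-n-2}$. Writing $x_i=(y,a)$, we obtain $\varphi(\lfloor2y\rfloor)=v$. ∎
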